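# THE NUMBER OF SQUASHING NEURONS NEEDED FOR THE SIMULTANEOUS APPROXIMATION OF POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many squashing neurons in one hidden layer are needed to approximate every polynomial of degree $k$ in $d$ variables, together with its derivatives, to any accuracy. Divided differences use one neuron per coefficient. We prove that the answer is $\frac1{d+2}\binom{k+d}{d}+O(k^{d-1})$ for every $d\ge1$, which is asymptotically one network parameter per coefficient. As an application, we find the sharp exponent of simultaneous approximation for analytic functions of several variables.

## 1. Introduction

Let $\sigma(t)=1/(1+e^{-t})$ be the squashing function, and let $\mathcal N_n$ be the set of networks

$$\sum_{i=1}^n a_i\,\sigma(w_i\cdot x+b_i),\qquad a_i,b_i\in\mathbb R,\quad w_i\in\mathbb R^d,$$

on $[0,1]^d$. Many approximation theorems for $\mathcal N_n$ are proved by passing through polynomials [6, 8, 9]. For $d=1$, Hahm [6, Theorem 3.6] approximates any polynomial of degree $k$, with its derivatives, by the $k+1$ neurons $\sigma(jhx+b)$, $0\le j\le k$. Here $h$ is small and no derivative of $\sigma$ vanishes at $b$. The number of neurons does not depend on the accuracy, but only the output weights $a_i$ carry information about the polynomial.

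This suggests a question. *What is the least number $\nu_d(k)$ of neurons with which every polynomial of degree at most $k$ can be simultaneously approximated to any accuracy?*

The same differences in several variables [8, 9] give $\nu_d(k)\le\binom{k+d}d$. With one common threshold as above, $k+1$ neurons are necessary to produce the Taylor polynomial $x^k$ [11]. With free thresholds a neuron has $d+2$ parameters, and Trenn [13] counted parameters to obtain necessary network sizes for matching Taylor polynomials.

The sufficient conditions that we know miss the parameter count by a constant factor. For interpolation, Sontag [12] obtains about two points per neuron on the line, and Madden and Thrampoulidis [7] obtain $d/2$ generic points per neuron. For polynomials, the real Waring decompositions provided by [1, 3], used one degree at a time, give about $\frac2d\binom{k+d}d$ neurons.

We show that, with an absolute constant $C$,

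$$\frac1{d+2}\binom{k+d}{d}\le\nu_d(k)\le\frac1{d+2}\binom{k+d}{d}+C\binom{k+d-1}{d-1}.\tag{1}$$

In particular, $k/3+O(1)$ neurons can replace the $k+1$ neurons of [6].

The upper bound is not a formal consequence of counting parameters, and it fails for the sigmoid $\arctan$. Indeed, for $d=1$ the derivative of a nonconstant arctangent network has at most $2n-2$ real zeros. Hence a polynomial with $k$ simple zeros in $(0,1)$ requires at least $(k+1)/2$ such neurons.

## 2. Preliminaries

We fix an integer $m\ge0$ and put $\|f\|_m=\max_{|\alpha|\le m}\|\partial^\alpha f\|_{\infty,[0,1]^d}$. Closures are taken in this norm. Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$, and let $\mathcal H_k$ be the space of forms of degree $k$. Their dimensions are

$$D_k=\binom{k+d}d,\qquad H_k=\binom{k+d-1}{d-1}.$$

Thus $\nu_d(k)$ is the least $n$ with $\mathcal P_k\subset\overline{\mathcal N_n}$. Unless we say otherwise, $c$ is an absolute positive constant that may change from line to line, and $X\asymp Y$ means $c^{-1}Y\le X\le cY$.

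For a polynomial $P$ and a function $F$ of one variable, write $\langle P,F\rangle=(P(d/dt)F)(0)$. Then $\langle P,e^{\eta t}\rangle=P(\eta)$. For $0<q<1$, the geometric series gives

$$\langle P,\sigma(wt+\log q)\rangle=\sum_{l\ge1}(-1)^{l-1}q^lP(lw).\tag{2}$$

As in [10], an exponential costs one neuron, because

$$\tau^{-1}\sigma(t+\log\tau)=\frac{e^t}{1+\tau e^t}\longrightarrow e^t\qquad(\tau\to0^+)\tag{3}$$

locally uniformly with all derivatives.

Below, "generic" means outside the zero set of a nonzero real polynomial.

**Lemma 2.1.** *Let $S\subset\{1,\dots,R\}$ and $R+(d-1)|S|\ge H_j$. Assume that $j\ge5$ or $S=\emptyset$. For generic $u_1,\dots,u_R\in\mathbb R^d$, the space $\mathcal H_j$ is spanned by*

$$(u_r\cdot x)^j\quad(1\le r\le R),\qquad (v\cdot x)(u_r\cdot x)^{j-1}\quad(r\in S,\ v\in\mathbb R^d).$$

*Proof.* The case $d=1$ is trivial. For $d\ge2$ and $j\ge5$, the Alexander–Hirschowitz theorem [1] (see also [4]) states that the forms of the second kind generically span a space of dimension $\min(d|S|,H_j)$. This is the nonvanishing of a minor, so it holds for generic real vectors. The $j$-th powers of linear forms span $\mathcal H_j$. Hence each of the remaining $R-|S|$ generic powers raises the dimension by one, until $\mathcal H_j$ is filled. □

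**Lemma 2.2.** *For $k\ge0$, we have $\nu_d(k)\le(k+1)H_k$.*

*Proof.* By Lemma 2.1 with $S=\emptyset$, each $p\in\mathcal P_k$ is a sum of $H_k$ functions $p_r(u_r\cdot x)$ with $\deg p_r\le k$. Choose $b$ at which no derivative of $\sigma$ vanishes [6, Lemma 3.4]. The differences used in [6] satisfy

$$h^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\sigma(iht+b)=t^j\int_{[0,1]^j}\sigma^{(j)}\big(b+ht(y_1+\dots+y_j)\big)\,dy.$$

As $h\to0$, this tends to $\sigma^{(j)}(b)t^j$ locally uniformly with all derivatives. So each $p_r$ costs at most $k+1$ neurons. □

For lower bounds we use Warren's theorem [14], in the form given in [5].

**Lemma 2.3.** *A list of $Z$ real polynomials of degree at most $\Delta$ in $V\le Z$ variables takes at most $(8e\Delta Z/V)^V$ sign vectors in $\{-1,0,1\}^Z$.*

## 3. Main results

We first build networks of one variable in which each neuron controls three Taylor coefficients. Then we tilt the weights, so that each neuron controls $d-1$ further coefficients. Finally, we combine such networks in many directions.

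The idea of the first step is as follows. If $Q$ is a polynomial with simple zeros $\eta$, then $\sum_\eta e^{\eta t}/Q'(\eta)$ vanishes to high order at $0$. We let each neuron supply three terms of such a sum, with exponents $w,2w,3w$. By (2), their coefficients must form an alternating geometric progression. We arrange the sizes by placing another exponent very close to $2w$, and the signs by interlacing two sequences of weights.

Fix positive integers $K$ and $s$. We use indices $0\le i\le s+5$. An index is *inner* if $3\le i\le s+2$, and *outer* otherwise. Put

$$K_i=K+3i,\qquad L=K+3s+17.$$

Let $\delta_0,\dots,\delta_{s+3}\in(0,1)$ satisfy

$$\prod_i(1-\delta_i)\ge e^{-1/100},\tag{4}$$

and define

$$w_0=1,\qquad w_1=\sqrt2,\qquad w_{i+2}=\frac{2w_i}{1-\delta_i}.$$

The $3s+18$ numbers $lw_i$ with $l=1,2,3$ are the *nodes*. The nodes $2w_i$ and $w_{i+2}$ are called *partners*. With $\eta$ running over the nodes, set

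$$Q(y)=y^K\prod_\eta(y-\eta),\qquad Q_\eta(y)=\frac{Q(y)}{y-\eta},\qquad M_i=w_i^{K_i-1}\prod_{j=i}^{s+5}6w_j^3.$$

**Lemma 3.1.** *The nodes are distinct, and the following hold for every inner $i$.*

(a) *$Q'(w_i)$, $Q'(2w_i)$, $Q'(3w_i)$ alternate in sign.*

(b) *$|Q'(w_i)|\asymp M_i\delta_{i-2}$, $\ |Q'(2w_i)|\asymp M_i2^{K_i}\delta_i$, and $|Q'(3w_i)|\asymp M_i3^{K_i}$.*

(c) *$|Q_\eta(lw_i)|\le M_i\,l^{K_i}e^{cl}$ for every node $\eta$ and every integer $l\ge1$.*

*Proof.* By (4), we have $1\le2^{-j/2}w_j\le e^{1/100}$ for all $j$. So the logarithm of the ratio of two nodes $l'w_j$ and $lw_i$ is within $1/100$ of

$$\log(l'/l)+\tfrac12(j-i)\log2.$$

For $(l',j)\neq(l,i)$, this number vanishes only for partners. Otherwise its modulus is at least $\frac12\log\frac98>0.05$. Since $2w_i<w_{i+2}$, the nodes are distinct. For inner $i$, those in $[w_i,3w_i]$ are

$$w_i<3w_{i-3}<2w_{i-1}<w_{i+1}<3w_{i-2}<2w_i<w_{i+2}<3w_{i-1}<2w_{i+1}<w_{i+3}<3w_i.$$

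The signs of $Q'$ at consecutive nodes are opposite. There are five steps from $w_i$ to $2w_i$ and five from $2w_i$ to $3w_i$, which proves (a).

Now fix $i$ and $l\ge1$. For a node $\eta=l'w_j$, put

$$(\eta^*,r_\eta)=\begin{cases}(lw_i,\ \eta/(lw_i))&\text{if }j<i,\\ (\eta,\ lw_i/\eta)&\text{if }j\ge i.\end{cases}$$

Then $|lw_i-\eta|=\eta^*|1-r_\eta|$, and therefore

$$|Q_\eta(lw_i)|=M_i\,l^{K_i}\,\frac{w_i}{\eta^*}\prod_{\eta'\ne\eta}|1-r_{\eta'}|.\tag{5}$$

We have $\eta^*\ge w_i$ and $r_\eta\le cl\,2^{-|j-i|/2}$. Thus $\sum_\eta r_\eta\le cl$, and (c) follows.

For (b), take $l\le3$ and $\eta=lw_i$ in (5). If $\eta'\neq\eta$ is not the partner of $\eta$, then $|\log r_{\eta'}|\ge0.04$, and so $\big|\log|1-r_{\eta'}|\big|\le cr_{\eta'}$. The product of these factors is therefore $\asymp1$. The partner contributes $\delta_{i-2}$ if $l=1$ and $\delta_i$ if $l=2$. For $l=3$ there is no partner. □

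We now define a compact family of functions. Let $\Theta\ge1$ be a constant to be fixed shortly. Let $\Omega$ be the box of all $\omega=(\theta,z)$, with a coordinate $\theta_i\in[\Theta^{-1},\Theta]$ for each inner $i$ and a coordinate $z_\eta\in[\frac12,\frac32]$ for each node. Here nodes are identified by their labels $(l,i)$. Put $\theta_i=1$ for outer $i$, and take

$$\delta_i=\theta_i(3/4)^{K_i}.$$

Condition (4) holds for all $s$ once $K$ is large in terms of $\Theta$. Set $\lambda_\eta=z_\eta/Q'(\eta)$ and, for inner $i$,

$$q_i=-\frac{\lambda_{3w_i}}{\lambda_{2w_i}},\qquad a_i=-\frac{\lambda_{2w_i}}{q_i^2},\qquad G_i=\frac{\lambda_{2w_i}^2}{\lambda_{w_i}\lambda_{3w_i}}.$$

By Lemma 3.1, $q_i$ and $G_i$ are positive, and

$$q_i\asymp\theta_i2^{-K_i},\qquad \theta_i^2G_i\asymp\theta_{i-2}.$$

The implied constants do not depend on $\Theta$. We fix $\Theta$ to be the constant in the second relation. Then

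$$\Theta^{-1}\le\theta_i\sqrt{G_i}\le\Theta,\qquad 0<q_i\le c\,2^{-K_i}.\tag{6}$$

Finally, put $b_i=\log q_i$ and

$$F_\omega(t)=\sum_{i\text{ inner}}a_i\sigma(w_it+b_i)+X_\omega(t),\qquad X_\omega(t)=\sum_{i\text{ outer}}\ \sum_{l=1}^3\lambda_{lw_i}e^{lw_it}.$$

Thus $F_\omega$ consists of $s$ neurons and $18$ exponentials, whose parameters are continuous on $\Omega$.

**Lemma 3.2.** *There is an absolute integer $K_*\ge5$ with the following property. Let $K\ge K_*$ and $s\ge1$. If the real numbers $\mu_K,\dots,\mu_{L-1}$ are sufficiently close to $0$, then some $\omega\in\Omega$ satisfies*

$$F_\omega^{(j)}(0)=\mu_j\qquad(K\le j<L).$$

*Proof.* We take $K_*$ so large that (4) holds and all $q_i<1$. Write $\alpha_{i,l}=a_i(-1)^{l-1}q_i^l$. The definitions give

$$\alpha_{i,1}=G_i\lambda_{w_i},\qquad\alpha_{i,2}=\lambda_{2w_i},\qquad\alpha_{i,3}=\lambda_{3w_i}.\tag{7}$$

We collect the remaining terms of (2) in

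$$E_\eta=\sum_{i\text{ inner}}\ \sum_{l\ge4}\alpha_{i,l}Q_\eta(lw_i).$$

For $l\ge4$, we have $l/3\le(4/3)^{l-3}$ and $l\le4(l-3)$. By Lemma 3.1 and (6),

$$|\alpha_{i,l}Q_\eta(lw_i)|\le c\,q_i^{\,l-3}(l/3)^{K_i}e^{cl}\le\big(c\,(2/3)^{K+3i}\big)^{l-3}.$$

After enlarging $K_*$, independently of $s$, we find that $E_\eta$ is continuous on $\Omega$ and $|E_\eta|\le\frac14$.

The polynomials $Q_\eta$ are monic of degree $L$ and form a basis of $\operatorname{span}\{y^K,\dots,y^L\}$. Define a linear functional $\Lambda$ on this space by $\Lambda(y^j)=\mu_j$ for $j<L$ and $\Lambda(y^L)=1$. The coefficients of $Q_\eta$ are bounded on $\Omega$. Hence $|\Lambda(Q_\eta)-1|\le\frac14$ on $\Omega$ when the $\mu_j$ are small. Together with (6), this shows that

$$\theta_i\mapsto\theta_i\sqrt{G_i},\qquad z_\eta\mapsto\Lambda(Q_\eta)-E_\eta$$

maps $\Omega$ continuously into itself. By Brouwer's theorem, it has a fixed point $\omega$.

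At this point every $G_i$ equals $1$. Since $Q_\eta$ vanishes at all nodes except $\eta$, (2) and (7) give

$$\langle Q_\eta,F_\omega\rangle=\lambda_\eta Q'(\eta)+E_\eta=z_\eta+E_\eta=\Lambda(Q_\eta)$$

for every $\eta$. Hence $\langle y^j,F_\omega\rangle=\Lambda(y^j)$ for $K\le j\le L$. □

To tilt the weights, we need one more property of this family.

**Lemma 3.3.** *There is an absolute integer $i_0\ge4$ with the following property. Let $K\ge K_*$, $n\ge1$, $s=n+i_0-3$, and let $J=\{i_0,\dots,i_0+n-1\}$ be the last $n$ inner indices. Then the matrix*

$$\big(w_i^{\,j}\sigma^{(j)}(b_i)\big)_{K\le j<K+n,\ i\in J}$$

*is invertible for every $\omega\in\Omega$.*

*Proof.* The polynomials $P_r(y)=y^K\prod_{j\in J\setminus\{r\}}(y-w_j)$, $r\in J$, form a basis of $\operatorname{span}\{y^K,\dots,y^{K+n-1}\}$. By (2), the matrix with entries

$$\frac{\langle P_r,\sigma(w_it+b_i)\rangle}{q_iP_i(w_i)}\qquad(r,i\in J)$$

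equals $I+U$, where

$$U_{ri}=\sum_{l\ge2}(-q_i)^{l-1}\frac{P_r(lw_i)}{P_i(w_i)}.$$

It suffices to invert $I+U$.

We repeat the factorization (5), using only the nodes $w_j$ with $j\in J$. No two of these are partners. With $M_i'=w_i^{K+i-i_0-1}\prod_{j\in J,\,j\ge i}w_j$, we obtain

$$|P_i(w_i)|\asymp M_i',\qquad|P_r(lw_i)|\le M_i'\,l^{K+i-i_0}e^{cl}.$$

Since $l\le2^{l-1}$ and $q_i\le c2^{-K-3i}$, the $l$-th term of $U_{ri}$ has modulus at most $(c4^{-i})^{l-1}$. Here $c$ does not depend on $i_0$. For a large absolute $i_0$, we get $\sum_{i\in J}|U_{ri}|\le\frac12$ for every $r$. □

**Theorem 3.4.** *Put $C_0=i_0+15$. Let $K\ge K_*$, $n\ge0$, $u\in\mathbb R^d$, and*

$$p(x)=\sum_{j=K}^{K+3n+1}p_j\,(u\cdot x)^j+\sum_{j=K}^{K+n-1}(v_j\cdot x)(u\cdot x)^{j-1},$$

*where $p_j\in\mathbb R$ and $v_j\in\mathbb R^d$. For every $\epsilon>0$, there exist $N\in\mathcal N_{n+C_0}$ and $g\in\mathcal P_{K-1}$ with $\|p-N-g\|_m<\epsilon$.*

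*Proof.* Take $s=n+i_0-3$, so that $L\ge K+3n+20$. Put $p_j=0$ for $j>K+3n+1$. For every small $h>0$, Lemma 3.2 gives $\omega=\omega(h)$ with

$$F_\omega^{(j)}(0)=j!\,p_j\,h^{L-1-j}\qquad(K\le j<L).\tag{8}$$

Since $a_i\ne0$, Lemma 3.3 gives vectors $\zeta_i\in\mathbb R^d$, $i\in J$, such that

$$\sum_{i\in J}a_iw_i^{\,j-1}\sigma^{(j)}(b_i)\,\zeta_i=(j-1)!\,h^{K+n-1-j}v_j\qquad(K\le j<K+n).\tag{9}$$

For the other inner indices, and for all of them if $n=0$, put $\zeta_i=0$. Because $\Omega$ is compact, the parameters of $F_\omega$ and the vectors $\zeta_i$ remain bounded as $h\to0$.

Let $\gamma=L-K-n$ and

$$\Phi_h(x)=h^{1-L}\Big[\sum_{i\text{ inner}}a_i\,\sigma\big(h(w_iu+h^\gamma\zeta_i)\cdot x+b_i\big)+X_\omega(h\,u\cdot x)\Big].$$

Expand $\Phi_h$ in its Taylor series at $x=0$, and expand the powers of $w_iu\cdot x+h^\gamma\zeta_i\cdot x$ by the binomial theorem. A term of degree $j$ in $x$ containing $r$ factors $\zeta_i\cdot x$ carries the power

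$$h^{1-L+j+r\gamma}.$$

The terms with $j<K$ form a polynomial $g_h\in\mathcal P_{K-1}$. For $j\ge K$, there are three cases.

- Let $r=0$. By (8), the terms with $j<L$ add up to the first sum in $p$. For $j\ge L$, the exponent of $h$ is at least $1$.
- Let $r=1$. The exponent is $j+1-K-n$. By (9), the terms with $j<K+n$ add up to the second sum in $p$. For $j\ge K+n$, the exponent is at least $1$.
- Let $r\ge2$. The exponent is at least $1-L+K+2\gamma=1+L-K-2n\ge1$.

Since $|\sigma|\le1$ in the strip $|\operatorname{Im}t|\le\pi/2$, we have $|\sigma^{(j)}(b_i)|\le j!$. So the part of degree $j$ of $\Phi_h-g_h-p$ has norm at most $B^jh^{\max(1,\,j+1-L)}$, where $B$ is independent of $j$ and $h$. Summing over $j$ gives

$$\|\Phi_h-g_h-p\|_m=O(h).$$

Fix a small $h$, take $g=-g_h$, and replace the $18$ exponentials by neurons using (3). The resulting network has $s+18=n+C_0$ neurons. □

The next lemma gives all our lower bounds. Its proof uses the fact, familiar from [2], that the values of a network on a rational grid are rational functions of exponentiated parameters. Write $T_\alpha(x)=\prod_{r=1}^dT_{\alpha_r}(2x_r-1)$ for the product Chebyshev polynomials, and put

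$$e_n(f)=\inf_{N\in\mathcal N_n}\|f-N\|_0.$$

**Lemma 3.5.** *Let $k,n\ge1$ and $V=(d+2)n<D_k$. Let $g$ be continuous and $0<\epsilon\le\beta$. Suppose that the $\xi_\alpha$, $|\alpha|\le k$, are independent and uniformly distributed on intervals of length at least $2\beta$. Then*

$$\Pr\Big\{e_n\Big(g+\sum_{|\alpha|\le k}\xi_\alpha T_\alpha\Big)<\epsilon\Big\}\le(k+1)^{c_dD_k}(\epsilon/\beta)^{D_k-V},$$

*where $c_d$ depends only on $d$.*

*Proof.* The range of $\xi$ can be covered by cubes of side $2\beta$ whose total volume is at most $2^{D_k}$ times its own. A translation of $\xi$ can be absorbed in $g$. So we may assume that the range is $[-\beta,\beta]^{D_k}$.

Let $M=2dk^2$ and $\Gamma=\{0,1/M,\dots,1\}^d$. For $p\in\mathcal P_k$, Markov's inequality $\|\partial_rp\|_0\le2k^2\|p\|_0$ gives $\|p\|_0\le2\max_\Gamma|p|$. The Chebyshev coefficients of $p$ are therefore bounded by $2^{d+1}\max_\Gamma|p|$.

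For each $\xi$ in the event, choose a network $N_\xi$ with error less than $\epsilon$. Then $\|N_\xi-g\|_0\le(D_k+1)\beta$. Record the signs of

$$N_\xi(x)-g(x)-i\epsilon\qquad\big(x\in\Gamma,\ i\in\mathbb Z,\ |i|\le(D_k+2)\beta/\epsilon\big).$$

For a neuron $a\sigma(w\cdot x+b)$, use as variables $a$, $e^b$, and the exponentials of the $d$ coordinates of $w/M$. After clearing positive denominators, the recorded signs are signs of polynomials in $V$ variables, of degree at most $n(dM+1)+1$. Since $V<D_k\le(k+1)^d$, Lemma 2.3 bounds the number of sign vectors by $((k+1)^{c'}\beta/\epsilon)^V$, where $c'$ depends only on $d$.

If $\xi$ and $\xi'$ give the same sign vector, then $|N_\xi-N_{\xi'}|\le\epsilon$ on $\Gamma$. Their polynomials then differ by at most $3\epsilon$ on $\Gamma$, so $|\xi_\alpha-\xi'_\alpha|\le6\cdot2^d\epsilon$ for all $\alpha$. Hence the event has volume at most

$$\big((k+1)^{c'}\beta/\epsilon\big)^V(6\cdot2^d\epsilon)^{D_k}.$$

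Dividing by $(2\beta)^{D_k}$ proves the lemma. □

We can now prove the main result, (1).

**Theorem 3.6.** *There is an absolute constant $C$ such that, for all $d,k\ge1$ and $m\ge0$,*

$$\frac{D_k}{d+2}\le\nu_d(k)\le\frac{D_k}{d+2}+CH_k.$$

*Moreover, if $(d+2)n<D_k$, then almost no polynomial in $\mathcal P_k$ is even a uniform limit of networks in $\mathcal N_n$.*

*Proof.* For the last assertion, and hence the lower bound, take $g=0$ and any $\beta$ in Lemma 3.5, and let $\epsilon\to0$. For $k<K_*$, the upper bound follows from Lemma 2.2. Assume that $k\ge K_*$.

*Choice of degrees.* We choose starting degrees $K_*\le k_1\le\dots\le k_R\le k$ and put $n_r=\lfloor(k-k_r+1)/3\rfloor$. The index $r$ contributes $d$ to each degree $j$ with $k_r\le j<k_r+n_r$, and $1$ to each degree $j$ with $k_r+n_r\le j\le k$. Let $s_j$ be the total contribution to the degree $j$.

For $j=K_*,\dots,k$ in turn, add the fewest new indices with starting degree $j$ that make $s_j\ge H_j$. Then

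$$H_j\le s_j\le H_j+d-1.\tag{10}$$

If an index was added at degree $j$, the upper bound holds by minimality. Otherwise it follows by induction from $s_j\le s_{j-1}$ and $H_{j-1}\le H_j$.

Since $H_k\ge1+(d-1)k$, (10) gives $R\le s_k\le2H_k$ and

$$(d+2)\sum_rn_r\le\sum_r\big(k-k_r+1+(d-1)n_r\big)=\sum_{j=K_*}^ks_j\le D_k+H_k.\tag{11}$$

*Choice of directions.* For $u_1,\dots,u_R\in\mathbb R^d$, let $V_r$ be the span of

$$(u_r\cdot x)^j\quad(k_r\le j\le k),\qquad(v\cdot x)(u_r\cdot x)^{j-1}\quad(v\in\mathbb R^d,\ k_r\le j<k_r+n_r).$$

By (10) and Lemma 2.1, one generic choice of the $u_r$ gives

$$\mathcal H_j\subset\sum_{r:\,k_r\le j}V_r\qquad\text{for all }K_*\le j\le k.$$

Put $W_r=\mathcal P_{K_*-1}+V_1+\dots+V_r$. Then $\mathcal P_{k_r-1}\subset W_{r-1}$ and $W_R=\mathcal P_k$.

*Approximation.* We show by induction that $W_r\subset\overline{\mathcal N_{\ell_r}}$, where

$$\ell_r=K_*H_k+\sum_{i=1}^r(n_i+C_0).$$

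For $r=0$, this follows from Lemma 2.2. Let $p=p'+p''$ with $p'\in W_{r-1}$ and $p''\in V_r$. Since $k\le k_r+3n_r+1$, Theorem 3.4 gives $N\in\mathcal N_{n_r+C_0}$ and $g\in\mathcal P_{k_r-1}$ with $\|p''-N-g\|_m<\epsilon$. The polynomial $p'+g$ lies in $W_{r-1}$, so it is within $\epsilon$ of some $N'\in\mathcal N_{\ell_{r-1}}$. Thus $\|p-N-N'\|_m<2\epsilon$, which completes the induction.

Finally, (11) and $R\le2H_k$ give

$$\nu_d(k)\le\ell_R\le\frac{D_k}{d+2}+(K_*+2C_0+1)H_k.\qquad\square$$

We close with the resulting approximation order. For $\rho>1$, let $\mathcal A_\rho$ be the class of analytic functions

$$f=\sum_\alpha\xi_\alpha\rho^{-|\alpha|}T_\alpha,\qquad\xi_\alpha\in[-1,1].$$

"Almost every $f$" refers to independent, uniformly distributed $\xi_\alpha$. With one neuron per coefficient, the error on this class is about $\rho^{-(d!\,n)^{1/d}}$. The best possible exponent is larger by exactly the factor $(d+2)^{1/d}$.

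**Theorem 3.7.** *Put $\kappa=\big((d+2)\,d!\,n\big)^{1/d}$. There are constants $c_1,c_2$, depending only on $d,m,\rho$, such that the following hold.*

(a) *For all large $n$ and every $f\in\mathcal A_\rho$, some $N\in\mathcal N_n$ satisfies*

$$\|f-N\|_m\le c_1\kappa^{2m+d-1}\rho^{-\kappa}.$$

(b) *For almost every $f\in\mathcal A_\rho$ and all $n\ge n_0(f)$,*

$$e_n(f)\ge\rho^{-\kappa}\exp\big(-c_2\sqrt{\kappa\log\kappa}\big).$$

*Proof.* (a) Let $k=\lfloor\kappa-d-C(d+2)\rfloor$. Then

$$\frac{D_k}{d+2}+CH_k\le\frac{\big(k+d+C(d+2)\big)^d}{(d+2)\,d!}\le n.$$

By Theorem 3.6, the partial sum of $f$ over $|\alpha|\le k$ lies in $\overline{\mathcal N_n}$. By Markov's inequality, the remainder has norm at most

$$\sum_{j>k}H_j(2j^2)^m\rho^{-j}=O(\kappa^{2m+d-1}\rho^{-\kappa}).$$

(b) Let $k=\lceil\kappa+\sqrt{\kappa\log\kappa}\,\rceil$. Since $V=(d+2)n=\kappa^d/d!$ and $D_k\ge k^d/d!$, we have $D_k-V\ge D_k(k-\kappa)/k$. Condition on the coefficients with $|\alpha|>k$, and apply Lemma 3.5 with

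$$\beta=\rho^{-k},\qquad\epsilon=\beta\,(k+1)^{-(c_d+1)k/(k-\kappa)}.$$

The probability that $e_n(f)<\epsilon$ is at most $(k+1)^{-D_k}\le2^{-n}$. Also $\epsilon\ge\rho^{-\kappa}\exp(-c_2\sqrt{\kappa\log\kappa})$. The Borel–Cantelli lemma completes the proof. □

**Remark 3.8.** As in [6], the output weights grow without bound as the accuracy increases. Unlike the networks there, ours come from a fixed point theorem and are not given by a formula. We have not optimized $C$, and we do not determine the second-order term of $\nu_d(k)$.

## References

[1] J. Alexander and A. Hirschowitz, *Polynomial interpolation in several variables*, J. Algebraic Geom. **4** (1995), 201–222.

[2] P. L. Bartlett and R. C. Williamson, *The VC dimension and pseudodimension of two-layer neural networks with discrete inputs*, Neural Comput. **8** (1996), 625–628.

[3] G. Blekherman and Z. Teitler, *On maximum, typical and generic ranks*, Math. Ann. **362** (2015), 1021–1031.

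[4] M. C. Brambilla and G. Ottaviani, *On the Alexander–Hirschowitz theorem*, J. Pure Appl. Algebra **212** (2008), 1229–1251.

[5] P. W. Goldberg and M. R. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Machine Learning **18** (1995), 131–148.

[6] N. Hahm, *The simultaneous approximation order by neural networks with a squashing function*, Bull. Korean Math. Soc. **46** (2009), no. 4, 701–712.

[7] L. Madden and C. Thrampoulidis, *Memory capacity of two layer neural networks with smooth activations*, arXiv:2308.02001.

[8] H. N. Mhaskar, *Neural networks for optimal approximation of smooth and analytic functions*, Neural Comput. **8** (1996), 164–177.

[9] A. Pinkus, *Approximation theory of the MLP model in neural networks*, Acta Numerica **8** (1999), 143–195.

[10] G. Ritter, *Efficient estimation of neural weights by polynomial approximation*, IEEE Trans. Inform. Theory **45** (1999), no. 5, 1541–1550.

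[11] D. Rolnick and M. Tegmark, *The power of deeper networks for expressing natural functions*, ICLR 2018, arXiv:1705.05502.

[12] E. D. Sontag, *Feedforward nets for interpolation and classification*, J. Comput. System Sci. **45** (1992), 20–48.

[13] S. Trenn, *Multilayer perceptrons: approximation order and necessary number of hidden units*, IEEE Trans. Neural Networks **19** (2008), no. 5, 836–844.

[14] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc. **133** (1968), 167–178.
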